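\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ob}{\overline{\mathcal O}}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathcal W}
\newcommand{\II}{\mathcal I}
\newcommand{\Sy}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Exact overwriting for the LLB equation]{Exact Overwriting of Finitely Many States in the Deterministic Landau-Lifshitz-Bloch Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Landau-Lifshitz-Bloch equation, simultaneous exact controllability, backward uniqueness, ferromagnetism}

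\begin{document}

\begin{abstract}
We study the Landau-Lifshitz-Bloch equation above the Curie temperature, without noise, on a smooth bounded domain of dimension $1$, $2$ or $3$. The control is an applied field of unrestricted size acting on the whole domain. Given finitely many initial states in $W^{1,6}$ and a smooth target satisfying the Neumann condition, we construct one $C^\infty$ field that steers all of these states exactly to the target in any prescribed time. In particular, backward uniqueness fails for smooth solutions of this uniformly parabolic system. We also show that a field which is piecewise analytic in time cannot merge two distinct strong solutions.
\end{abstract}

\maketitle

\section{Introduction}

A magnetic memory is usually written without being read first. The writing field therefore has to produce the desired magnetization from every state that the medium might hold. Damping makes it plausible that the old content can be made very small. This work asks whether it can be removed completely.

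At high temperatures the magnetization is described by the Landau-Lifshitz-Bloch (LLB) equation of Garanin \cite{Ga}. Weak solutions were constructed by Le \cite{Le}, and the stochastic equation was studied by Brze\'zniak, Goldys and Le \cite{BGL}. With the switching of stored data in mind, Gokhale and Manna \cite{GM} added a general control operator $L(m,u)$ to the stochastic equation and studied the existence of relaxed optimal controls. Their concrete example is $L(m,u)=m\times u+u$, which arises when $u$ is added to the effective field. With this operator and with zero noise coefficient, their equation on $\OO\subset\R^d$, $d=1,2,3$, reads
\begin{equation}\label{LLB}
\partial_t m=\Delta m+m\times\Delta m-(1+|m|^2)m+m\times u+u,\qquad \partial_\nu m=0\ \text{ on }\partial\OO .
\end{equation}

\noindent\textbf{The overwriting problem:} Can a single field $u$ bring several different initial states of \eqref{LLB} to exactly the same final state?

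\smallskip
For one state there is no difficulty, since \eqref{LLB} can be solved for $u$. For two states, the difference of the solutions satisfies a homogeneous linear parabolic system. One expects such a system to have the backward uniqueness property, which would make the answer negative. We prove that the answer is positive for any finite set of states in $W^{1,6}$, in any time, and with a $C^\infty$ field (Theorem \ref{main}). The solutions remain smooth through the instants at which they merge. Smoothness of the field cannot be strengthened to analyticity in time (Theorem \ref{analytic}). The field acts on all of $\OO$, and we give no bound on its size. We do not treat non-zero noise.

Earlier work on the control of the LLB equation concerns a single initial state. Gokhale \cite{Go} treats relaxed controls with jump noise. For \eqref{LLB} itself, Patnaik and Sakthivel derive optimality conditions for control by finitely many coils \cite{PS1}, and for reaching a neighbourhood of a target in optimal time \cite{PS2}. For the Landau-Lifshitz-Gilbert equation, Jiao and Tai \cite{JT} prove local exact controllability. To our knowledge, the overwriting problem has not been considered.

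Regarding backward uniqueness, the theorems of Lions and Malgrange \cite{LM} and of Bardos and Tartar \cite{BT} cover self-adjoint principal parts that are regular in time. They rule out overwriting by smooth fields if $m\times\Delta m$ is deleted from \eqref{LLB}. The counterexamples of Miller \cite{Mi} and of Del Santo and Prizzi \cite{DP} have principal coefficients that are not Lipschitz in time; see also \cite{KLP}. Smooth counterexamples to uniqueness in other Cauchy problems were obtained by H\"ormander \cite{Ho} and Alinhac \cite{Al}, following Cohen and Pli\'s. In these constructions the equation is linear, and some of its coefficients are defined at the end so as to absorb the error. That freedom is not available here, because the equation and the initial states are prescribed.

Our proof borrows several ideas. From \cite{Ho,Al} we take complex phases with errors that vanish to infinite order. Frequency growth caused by variable dispersion is familiar from Jeong and Oh \cite{JO}. Working near a specially designed trajectory is in the spirit of Coron's return method \cite{Co}. New directions are generated by fast oscillations as in Agrachev and Sarychev \cite{AS}, with amplitudes read off from a positive matrix as in Nash \cite{Na}. Short strong pulses of a potential are a standard tool of bilinear control \cite{DN}.

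The paper is arranged as follows. Section \ref{s:pre} collects the parabolic theory that we use, and Section \ref{s:diff} derives the equation for the difference of two solutions. The main results are stated in Section \ref{s:res}. Section \ref{s:wkb} constructs an approximate difference that vanishes in finite time. Section \ref{s:osc} shows that oscillations act on the difference as a matrix potential. This potential is used in Section \ref{s:merge} to obtain exact merging, and in Section \ref{s:glob} to treat arbitrary data. Appendix \ref{s:app} deals with analytic fields.

\section{Notation and Preliminaries}\label{s:pre}

Throughout, $\OO\subset\R^d$, $d\le3$, is bounded and connected, with smooth boundary. Function spaces are taken over $\OO$ unless a time interval is involved, and $e^{t\Delta}$ is the Neumann heat semigroup. The symbol $\partial^\beta$ denotes a derivative in $(t,x)$. For $a\in\R^3$, let $[a]$ be the matrix of $b\mapsto a\times b$, and put
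\[
B(a)=(I+[a])^{-1},\qquad f(a)=(1+|a|^2)a .
\]
Then \eqref{LLB} becomes $\partial_tm=(I+[m])(\Delta m-f(m)+u)$.

We fix two smooth cut-offs with values in $[0,1]$. The first, $\theta$, equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac23,\infty)$. The second, $\theta_1\in C_c^\infty(0,1)$, equals $1$ on $[\frac13,\frac23]$.

For $\II=[t_0,t_1]$ let
\[
X=\{v\in W^{5/3,6}:\partial_\nu v=0\},\qquad
\WW(\II)=\{v\in W^{1,6}(\II;L^6)\cap L^6(\II;W^{2,6}):\partial_\nu v=0\}.
\]
The space $X$ is the trace space of $\WW(\II)$, and we include $\sup_{\II}\|v\|_X$ in the norm of $\WW(\II)$. Since $6>d+2$, we have $X\subset C^1(\Ob)$, and $\WW(\II)$ embeds compactly in $C(\II;C^1(\Ob))$.

\begin{definition}[Regular solution]
Let $u$ be smooth. A regular solution on $[t_0,t_1]$ is a solution of \eqref{LLB} in $C([t_0,t_1];W^{1,6})\cap C^\infty((t_0,t_1]\times\Ob)$.
\end{definition}

The principal part of \eqref{LLB} is the strongly elliptic operator $\operatorname{div}((I+[m])\nabla m)$, and the boundary condition is equivalent to the conormal one. Amann's theory therefore applies.

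\begin{lemma}[\cite{Am1,Am2}]\label{amann}
For smooth $u$ and initial data in $W^{1,6}$, equation \eqref{LLB} has a maximal regular solution. It can be continued as long as its $W^{1,6}$ norm stays bounded.
\end{lemma}

The difference $w$ of two solutions $m,m'$ with the same field satisfies
\[
\tfrac12\tfrac{d}{dt}\|w\|_{L^2}^2+\|\nabla w\|_{L^2}^2\le C\|\nabla m\|_{L^6}\|w\|_{L^3}\|\nabla w\|_{L^2}.
\]
Interpolation and Gronwall's inequality give forward uniqueness, both for regular solutions and for solutions in $\WW$. In particular, for smooth $u$ a solution in $\WW$ is the regular one.

\begin{lemma}[Maximal regularity, \cite{So,DHP}]\label{maxreg}
Let $n_0\in C(\II\times\Ob;\R^3)$. There is $\epsilon_1>0$ with the following property. If $a,b_k,c$ are measurable matrices with $|a-I-[n_0]|\le\epsilon_1$ and $|b_k|,|c|\le K$, then the Neumann problem for
\[
\partial_tv-a\Delta v+\textstyle\sum_kb_k\partial_kv+cv=F
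\]
is uniquely solvable in $\WW(\II)$ for $v(t_0)\in X$ and $F\in L^6(\II\times\OO)$, and
\begin{equation}\label{MR}
\|v\|_{\WW(\II)}\le C\big(\|v(t_0)\|_X+\|F\|_{L^6(\II\times\OO)}\big),\qquad C=C(n_0,K,\II).
\end{equation}
If $n_0=0$, then $\epsilon_1$ and $C$ can be chosen uniformly for $|\II|\le1$. The same statements hold with the exponent $7$ in place of $6$, with trace space of order $12/7$.
\end{lemma}

When $F=0$, a cut-off in time gives
\begin{equation}\label{smoothing}
\|v(t_1)\|_{W^{12/7,7}}\le C(n_0,K,\II)\,\|v\|_{L^\infty(\II\times\OO)} .
\end{equation}
Note that $W^{12/7,7}$ embeds compactly in $W^{5/3,6}$.

\section{The Difference Equation}\label{s:diff}

We use one of the solutions as the control variable. A \emph{path} is a smooth map $n:\II\times\Ob\to\R^3$ with $\partial_\nu n=0$. Every path solves \eqref{LLB} for the smooth field
\begin{equation}\label{field}
u=B(n)\partial_tn-\Delta n+f(n).
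\end{equation}
By subtraction, $n+w$ solves \eqref{LLB} with this same field if and only if
\begin{equation}\label{diff}
\LL_nw=\NN_n(w),\qquad\partial_\nu w=0,
\end{equation}
where
\begin{align*}
\LL_nw&=\partial_tw-(I+[n])\Delta w+[B(n)\partial_tn]w+\big(Df(n)+[f(n)]\big)w,\\
\NN_n(w)&=w\times\Delta w-2(n\cdot w)w-|w|^2(n+w).
\end{align*}
The map $\NN_n:\WW(\II)\to L^6(\II\times\OO)$ is a sum of bounded quadratic and cubic maps. The contraction principle gives the following lemma.

\begin{lemma}\label{small}
Let $n$ be a path on $\II$. Suppose that $|n|\le K$, $|\II|\le K$, and that $\LL_n$ satisfies \eqref{MR} with constant $K$. There are $\epsilon,C>0$, depending only on $K$ and $\OO$, such that \eqref{diff} has a solution in $\WW(\II)$ whenever $\|w(t_0)\|_X\le\epsilon$. Its distance in $\WW(\II)$ from the solution of $\LL_ny=0$, $y(t_0)=w(t_0)$, is at most $C\|w(t_0)\|_X^2$.
\end{lemma}

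\section{Statements of the Main Results}\label{s:res}

\begin{theorem}[Existence of an overwriting field]\label{main}
Let $T>0$ and $m_0^1,\dots,m_0^N\in W^{1,6}$. Let $m_T\in C^\infty(\Ob;\R^3)$ satisfy $\partial_\nu m_T=0$. Then there is $u\in C^\infty([0,T]\times\Ob;\R^3)$, vanishing near $t=0$, such that the regular solutions $m^j$ of \eqref{LLB} with $m^j(0)=m^j_0$ exist on $[0,T]$, coincide on $[T/2,T]$, and satisfy
\[
m^1(T)=\dots=m^N(T)=m_T .
\]
\end{theorem}

The proof is completed in Section \ref{s:glob}. Solutions with distinct data are still distinct at small positive times. Hence backward uniqueness fails for $C^\infty$ solutions of \eqref{LLB} with a $C^\infty$ field.

\begin{theorem}[Analytic fields do not overwrite]\label{analytic}
Suppose that $[0,T]$ is divided into finitely many intervals, and that on each of them $u$ agrees with an $L^6$-valued function that is real analytic near the closure of the interval. Then two solutions of \eqref{LLB} in $\WW([0,T])$ that agree at time $T$ agree on $[0,T]$.
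\end{theorem}

This covers, for example, fields that are piecewise constant in time. The proof is in Appendix \ref{s:app}.

\begin{remark}[Data in $H^1$]
The solutions in \cite{GM,Le} have data in $H^1$ and lie in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$. Given finitely many such data, run weak solutions with $u=0$ up to a small time at which all of them lie in $H^2\subset W^{1,6}$, and apply Theorem \ref{main} from there. This gives one smooth field and weak solutions that all reach $m_T$.
\end{remark}

\begin{proof}[Idea of the proof of Theorem \ref{main}]
Near a path $n=\varrho(t,x)e_3$, a transverse difference obeys $\partial_tw\approx(1+i\varrho)\Delta w$. Its wave vector $k$ changes at the rate $-|k|^2\nabla\varrho$, so it can become infinite in finite time. The damping $\exp(-\int|k|^2dt)$ then extinguishes $w$. We construct such a $w$ up to a relative error that vanishes to infinite order at the final time. Small fast oscillations of $n$ cancel this error in infinitely many steps, and their amplitudes also vanish to infinite order. Oscillations of the same kind bring an arbitrary difference close to a multiple of this special one. The states are then merged one at a time.
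\end{proof}

\section{An Approximate Solution that Vanishes in Finite Time}\label{s:wkb}

We place the final time at $t=0$ and write $s=-t$. We identify $\R^2\times\{0\}$ with $\mathbb C$, so that $e_1=1$ and $[e_3]=i$. Fix $\alpha\in C_c^\infty(\R^d)$ that agrees near $\partial\OO$ with the signed distance to $\partial\OO$, taken positive inside. Put
\[
\rho=2\partial_1\alpha,\qquad n_*=s\rho\,e_3 .
\]
Near the boundary $\nabla\alpha\cdot\nabla\rho=\partial_1|\nabla\alpha|^2=0$, so $n_*$ is a path.

\begin{lemma}\label{wkb}
For small $s>0$ there is a smooth complex function $\Phi(t,x)$ with $\partial_\nu\Phi=0$ such that $w_*=e^\Phi$ and $\omega=|w_*|$ satisfy
\begin{equation}\label{wkbest}
\omega\le e^{-1/s},\qquad|\partial^\beta\Phi|\le C_\beta s^{-10|\beta|}\quad(\beta\ne0),\qquad|\LL_{n_*}w_*|\le C_Js^J\omega\quad(J\in\mathbb N).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{wkb}]
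On $\mathbb C$-valued functions,
\[
\LL_{n_*}=\partial_t-(1+is\rho)\Delta+q,\qquad q=-i\rho+(1+is\rho)(1+s^2\rho^2).
\]

\textbf{Step 1: The interior wave.} Let $\phi=-\frac19s^{-9}+s^{-5}z(s,x)$. Then
\begin{equation}\label{eik}
s^{10}e^{-\phi}\LL_{n_*}e^\phi=-1+5s^4z-s^5\partial_sz-(1+is\rho)(\nabla z\cdot\nabla z+s^5\Delta z)+s^{10}q .
\end{equation}
Insert a formal series $\sum_js^jz_j(x)$ with $z_0=ix_1$ and $z_1=\alpha$. The coefficients of $s^0$ and $s^1$ vanish. For $j\ge2$, the coefficient of $s^j$ is $-2i\partial_1z_j$ plus an expression in $z_0,\dots,z_{j-1}$. We make it vanish on $\R^d$ by integrating in $x_1$. Borel's lemma gives $z\in C^\infty([0,1]\times\Ob)$ with this Taylor series. For this $z$, \eqref{eik} is $O(s^J)$ for every $J$.

\textbf{Step 2: The reflected wave.} We look for $w_*=e^\phi(1+g)$. We have
\begin{gather}
e^{-\phi}\LL_{n_*}w_*=(1+g)\,e^{-\phi}\LL_{n_*}e^\phi-(1+is\rho)s^{-8}\mathcal Mg,\label{split}\\
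\mathcal M=s^8\big(\Delta+2\nabla\phi\cdot\nabla-(1+is\rho)^{-1}\partial_t\big).\nonumber
\end{gather}
In a collar of the boundary use normal coordinates $(x',\alpha)$, and set
\[
Y=s^{-4}\alpha,\qquad\kappa(s,x')=\partial_Y\phi|_{Y=0}=is^{-1}\partial_1\alpha+1+O(s).
\]
The function $s\kappa$ is smooth up to $s=0$, and $\re\kappa\ge\frac12$ for small $s$. The Neumann condition for $w_*$ is
\begin{equation}\label{robin}
\partial_Yg+\kappa g=-\kappa\quad\text{at }Y=0 .
\end{equation}

Let $\Sy^l$ be the class of functions $e^{-2\kappa Y}p(s,x',Y)$, $Y\ge0$, such that
\[
|\partial_s^j\partial_{x'}^\gamma\partial_Y^kp|\le Cs^{l-2j-|\gamma|}(1+Y)^C,\qquad C=C(j,\gamma,k).
\]
The operators $\partial_Y$ and $\partial_{x'}$ lower $l$ by one, and $\partial_s$ lowers it by two. Multiplication by $Y$, or by a function of $(s,x',s^4Y)$ with bounded derivatives, preserves $\Sy^l$.

Write $\mathcal M=\partial_Y^2+2\kappa\partial_Y+\mathcal R$. Since $\partial_t=-\partial_s+4s^{-1}Y\partial_Y$ in the new variables, $\mathcal R$ is a combination of
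\[
s^3Y\partial_Y,\quad s^4\partial_Y,\quad s^3\partial_{x'},\quad s^8\partial_{x'}^2,\quad s^8\partial_s
\]
with coefficients that are smooth in $(s,x',\alpha)$. We extend these coefficients beyond the collar with compact support in $\alpha$. Then $\mathcal R\Sy^l\subset\Sy^{l+2}$.

For $e^{-2\kappa Y}F\in\Sy^l$, consider
\begin{equation}\label{ode}
(\partial_Y^2+2\kappa\partial_Y)g=e^{-2\kappa Y}F,\qquad(\partial_Yg+\kappa g)|_{Y=0}=0 .
\end{equation}
With $g=e^{-2\kappa Y}p$ this reads $p''-2\kappa p'=F$, $p'(0)=\kappa p(0)$. A solution is given by
\[
p'(Y)=-\int_0^\infty e^{-2\kappa\sigma}F(Y+\sigma)\,d\sigma,\qquad p(0)=p'(0)/\kappa .
\]
We have $\re\kappa\ge\frac12$, and $|\partial_s^j\partial_{x'}^\gamma\kappa|\le Cs^{-2j-|\gamma|}$ for $j+|\gamma|\ge1$. Differentiation under the integral therefore shows that $g\in\Sy^l$.

The function $g_0=e^{-2\kappa Y}$ satisfies \eqref{robin} and is annihilated by $\partial_Y^2+2\kappa\partial_Y$. Define $g_{j+1}\in\Sy^{2j+2}$ by solving \eqref{ode} with right hand side $-\mathcal Rg_j$. Then $\mathcal M(g_0+\dots+g_J)=\mathcal Rg_J\in\Sy^{2J+2}$. In the original variables,
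\[
|\partial^\beta g_j|\le C_{j,\beta}\,s^{2j-5|\beta|}e^{-Y/2}.
\]
Let $\chi(\alpha)$ be a cut-off with values in $[0,1]$, supported in the collar and equal to $1$ near the boundary. Form the Borel sum
\[
g=\chi\Big(g_0+\sum_{j\ge1}\theta(s/\sigma_j)g_j\Big),
\]
with $\sigma_j\downarrow0$ sufficiently fast. Then \eqref{robin} holds exactly, and
\[
|\partial^\beta g|\le C_\beta s^{-5|\beta|},\qquad g-\chi g_0=O(s^2),\qquad\mathcal Mg=O(s^J)\ \text{ for all }J.
\]
Here we used that the terms containing derivatives of $\chi$ are exponentially small in $1/s$.

\textbf{Step 3: Absence of zeros.} Choose $c_1>0$ with $2c_1s|\kappa|\le1$. If $Y\le c_1s$, then $\re g_0>0$. If $Y\ge c_1s$, then $|g_0|\le e^{-c_1s}$. Hence $\re(1+g)\ge cs$ on $\Ob$ for small $s$, with $c>0$. We may thus put $\Phi=\phi+\log(1+g)$. The estimates \eqref{wkbest} follow from this lower bound, the bounds on $g$, and \eqref{split}.
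\end{proof}

\section{Oscillating Paths and Matrix Potentials}\label{s:osc}

The field has only three components. The next lemma shows that oscillations nevertheless produce every $3\times3$ matrix potential in a cone around the identity.

\begin{lemma}\label{osc}
There are $\epsilon_0>0$ and smooth $\mathbb C^3$-valued functions $A_1,A_2,A_3$, defined for $(a,V)\in\R^3\times\R^{3\times3}$ with $|a|,|V|\le\epsilon_0$, that have the following property.

Let $1\le M\le\mu$ and $0\le\delta\le C_0$. On $\II\times\Ob$, let $n_0$ be a path and $V$ a smooth matrix field, with $|n_0|,|V|\le\epsilon_0$. Let $\eta$ be smooth, real and compactly supported in the interior, let $w$ be smooth, and let $\omega$ be a positive function. Assume that for all $\beta$,
\[
|\partial^\beta n_0|\le C_\beta,\qquad|\partial^\beta V|+|\partial^\beta\eta|\le C_\beta M^{|\beta|},\qquad|\partial^\beta w|\le C_\beta M^{|\beta|}\omega .
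\]
Define
\begin{equation}\label{r}
r=\delta\eta\sum_{j=1}^3\frac1{j\mu}\re\big(A_j(n_0,V)e^{i\xi_j}\big),\qquad\xi_j=j\mu x_1+j^2\mu^2t .
\end{equation}
Then for every $J\ge1$ there is a smooth $\tilde w$, equal to $w$ outside $\operatorname{supp}\eta$, such that
\begin{gather}
|\nabla^k(\tilde w-w)|\le C\delta\mu^{k-1}\omega,\qquad k=0,1,2,\label{osc1}\\
\big|\LL_{n_0+r}\tilde w-\LL_{n_0}w-\delta^2\eta^2(I+V)w\big|\le C\big(\delta^2M/\mu+\delta\mu(M/\mu)^J\big)\omega .\label{osc2}
\end{gather}
The constant $C$ depends only on $J$, $C_0$ and the $C_\beta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{osc}]
We first let the $A_j$ be arbitrary smooth functions.

\textbf{Calculation of the correctors.} Call a \emph{wave of size $\epsilon$} a finite sum of terms $Fe^{i(k\mu x_1+l\mu^2t)}$, where $(k,l)$ ranges over a fixed finite subset of $\mathbb Z^2\setminus\{0\}$, $\operatorname{supp}F\subset\operatorname{supp}\eta$, and $|\partial^\beta F|\le C\epsilon M^{|\beta|}\omega$ for each $\beta$. On such a term, $\LL_{n_0}$ acts as multiplication by
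\[
\mu^2\big(ilI+k^2(I+[n_0])\big),
\]
up to a wave of size $\epsilon\mu M$. This matrix is invertible because $[n_0]$ is skew. After $J$ successive inversions, any wave of size $\epsilon$ is written as the image under $\LL_{n_0}$ of a wave of size $\epsilon\mu^{-2}$, plus a wave of size $\epsilon(M/\mu)^J$. Real waves give real waves.

Write $\LL_{n_0+r}=\LL_{n_0}+\LL'+\LL''$, where $\LL'$ is the part linear in $r$. Then
\begin{align*}
\LL'&=-[r]\Delta+[B(n_0)\partial_tr]+(\text{a matrix linear in }r),\\
\LL''&=[(DB(n_0)r)\partial_tr]+O\big(|r|^2(1+|\partial_tr|)\big),
\end{align*}
and $\LL''$ is a multiplication operator. Note that $|r|\le C\delta/\mu$ and $|\partial_tr|\le C\delta\mu$.

The function $\LL'w$ is a wave of size $\delta\mu$. So there is a wave $w_1$ of size $\delta/\mu$ with
\[
|\LL_{n_0}w_1+\LL'w|\le C\delta\mu(M/\mu)^J\omega .
\]
Next consider $\LL'w_1+\LL''w$. Up to $O(\delta^2\omega M/\mu)$, we may replace $w_1$ by the result of the first inversion and keep only the terms
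\begin{equation}\label{quad}
-[r]\Delta w_1+[B(n_0)\partial_tr]w_1+[(DB(n_0)r)\partial_tr]w,
\end{equation}
with all derivatives falling on the exponentials. The phases that occur are $\pm\xi_j\pm\xi_k$. The terms with non-zero phase form a wave of size $\delta^2$. We cancel it, up to $O(\delta^2\omega M/\mu)$, by $\LL_{n_0}w_2$ with a wave $w_2$ of size $\delta^2\mu^{-2}$.

The zero phase arises only as $\xi_j-\xi_j$. In these terms the factors $j\mu$ cancel, and the dependence on $A_j$ is sesquilinear. Their sum is therefore
\[
\delta^2\eta^2\,\Gamma_{n_0}\Big(\sum_jA_jA_j^*\Big)w,
\]
where $\Gamma_a$ is a real-linear map from Hermitian to real $3\times3$ matrices that depends smoothly on $a$.

Finally, $\LL'w_2$ and $\LL''(w_1+w_2)$ are $O(\delta^3\omega/\mu)$. Thus $\tilde w=w+w_1+w_2$ satisfies \eqref{osc1} and \eqref{osc2}, provided that
\begin{equation}\label{gam}
\Gamma_a\Big(\sum_jA_jA_j^*\Big)=I+V .
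\end{equation}

\textbf{Calculation of $\Gamma_0$.} Take $n_0=0$ and a single wave $r=\mu^{-1}p(\xi_1)$, where $p(\xi)=\re(Ae^{i\xi})$ and $A=b+ic$. Since $p''=-p$, the first inversion gives $w_1=-\frac1{2\mu}[p+p']w$. Also $DB(0)r=-[r]$. Hence \eqref{quad} equals
\[
-\tfrac12[p+p']^2w-[p\times p']w .
\]
Here $p\times p'=-b\times c$, and the mean of $[p+p']^2$ is $[b]^2+[c]^2$. We have $[b]^2=bb^T-|b|^2I$ and $[b\times c]=cb^T-bc^T$. It follows that
\[
\Gamma_0(S)=\tfrac12\big((\operatorname{tr}S)I-\re S\big)+\im S .
\]
If $\Gamma_0(S)=0$, the skew part gives $\im S=0$, the trace gives $\operatorname{tr}S=0$, and then $S=0$. Both spaces have real dimension nine, so $\Gamma_0$ is an isomorphism. Moreover $\Gamma_0(I)=I$.

For small $\epsilon_0$, the matrix $S=\Gamma_a^{-1}(I+V)$ is therefore well defined and positive definite. Taking for $A_j(a,V)$ the columns of $S^{1/2}$ gives \eqref{gam}.
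\end{proof}

\section{Exact Merging Near the Approximate Solution}\label{s:merge}

In this section $\omega=|w_*|$. For small $s>0$ set
\[
\tau=s^{126},\qquad M=\tau^{-12},\qquad\mu=M^2,\qquad\II=[-s,-s+\tau].
\]

\begin{lemma}[One correction step]\label{step}
Let $\zeta\in X$ with $E:=\|\zeta\|_X\le\tau^{50}$. There is a smooth $r$, depending only on $s$ and $\zeta$, and compactly supported in the interior of $\II\times\OO$, such that
\begin{equation}\label{rest}
|\partial^\beta r|\le C_\beta(E/\tau)^{1/2}\mu^{2|\beta|-1}
\end{equation}
and the following holds. For each $J\ge1$ there are $s^*_J,C_J>0$, independent of $\zeta$, such that if $s\le s^*_J$ and $0<c\le1$, then the solution of \eqref{diff} with
\[
n=n_*+r,\qquad w=c(w_*+\omega\zeta)\ \text{ at }t=-s
\]
exists on $\II$ and satisfies $\sup_\II\|w\|_{C^1}\le s$. At $t=-s+\tau$ it has the form
\begin{equation}\label{rec}
w=c'(w_*+\omega\zeta'),\qquad0<c'\le1,\qquad\|\zeta'\|_X\le C_J(sE+s^J).
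\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
Below, $L^6$ means $L^6(\II\times\OO)$, and $|v|_*=\|\Delta v\|_{L^6}+\sup_\II\|v\|_{C^1}$.

\textbf{Choice of the oscillation.} Put $\hat t=(t+s)/\tau$ and
\[
\psi=\theta(\hat t)\,e^{(t+s)\Delta}\zeta,\qquad F=(\partial_t-\Delta)\psi=\tau^{-1}\theta'(\hat t)\,e^{(t+s)\Delta}\zeta .
\]
Thus $\psi$ goes from $\zeta$ to $0$, and $|\psi|_*\le CE$ by \eqref{MR}. Let $\delta^2=C_1E/\tau$, where the fixed constant $C_1$ is so large that $|F|\le\epsilon_0\delta^2$. Then $\delta\mu\le C\tau^{1/2}$. Since $t+s\ge\tau/3$ on the support of $F$, heat smoothing gives $|\partial^\beta F|\le C_\beta\delta^2M^{|\beta|}$. Set
\[
\ell=w_*/\omega,\qquad V=-\delta^{-2}F\ell^T,\qquad\eta=\theta_1(\hat t)\big(1-\theta(M\operatorname{dist}(x,\partial\OO))\big),
\]
with $V=0$ if $E=0$. By \eqref{wkbest}, Lemma \ref{osc} applies with $n_0=n_*$ and $w=w_*$, with constants independent of $s$ and $\zeta$. It provides $r$, which satisfies \eqref{rest} and does not depend on $J$. It also provides $\tilde w$, which does depend on $J$.

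\textbf{The weighted equation.} Let $\gamma$ solve $\gamma'=-\delta^2\theta_1(\hat t)^2\gamma$ with $\gamma(-s)=c$. Substituting $w=\gamma\omega v$ turns \eqref{diff} into
\[
\widehat\LL v:=\omega^{-1}\LL_n(\omega v)-\delta^2\theta_1(\hat t)^2v=(\gamma\omega)^{-1}\NN_n(\gamma\omega v)=:\widehat\NN(v),\qquad\partial_\nu v=0 .
\]
We have $|n|\le Cs$ and $|\partial_tn|\le C$. By \eqref{wkbest}, the lower order coefficients of $\widehat\LL$ are $O(s^{-20})$. Since $\tau^{1/6}s^{-20}=s$,
\begin{equation}\label{pert}
\|\widehat\LL v-(\partial_t-\Delta)v\|_{L^6}\le Cs|v|_* .
\end{equation}
Hence $\widehat\LL$ satisfies \eqref{MR} uniformly for small $s$. On the set $\{|v|_*\le s^{-21}\}$, the map $\widehat\NN$ is bounded and Lipschitz from $|\cdot|_*$ to $L^6$. Both constants are at most $s^{-C}e^{-1/s}$, because every term contains a factor $\omega$.

\textbf{Calculation of the residual.} Let $v_0=\tilde w/\omega+\psi$. This function satisfies the Neumann condition. It equals $\ell+\zeta$ at the left end of $\II$ and $\ell$ at the right end, and $|v_0|_*\le C_Js^{-20}$.

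Outside a boundary layer of volume $O(1/M)$ we have
\[
\delta^2\eta^2(I+V)\ell-\delta^2\theta_1(\hat t)^2\ell=-F,
\]
and inside the layer both sides are $O(\delta^2)$. By \eqref{wkbest}, \eqref{osc1} and \eqref{osc2},
\[
\|\widehat\LL(\tilde w/\omega)+F\|_{L^6}\le C_J\big(s^J+\delta^2M^{-1/6}+\delta\mu M^{-J}\big)\le C_J(s^J+\tau E).
\]
By \eqref{pert}, $\|\widehat\LL\psi-F\|_{L^6}\le CsE$. Adding the two estimates gives $\|\widehat\LL v_0\|_{L^6}\le C_J(sE+s^J)$.

For $s\le s_J^*$, the contraction principle now gives a solution $v=v_0+v_1$ with $v_1(-s)=0$ and $\|v_1\|_{\WW(\II)}\le C_J(sE+s^J)$. This proves \eqref{rec}, with $c'$ and $\zeta'$ the final values of $\gamma$ and $v_1$. The bound on $\|w\|_{C^1}$ follows from $\omega\le e^{-1/s}$.
\end{proof}

\begin{proposition}\label{merge}
For every sufficiently small $s_0>0$ there is $\epsilon_2>0$ with the following property. Suppose that $w=c(w_*+\omega\zeta)$ at $t=-s_0$, where $0<c\le1$ and $\|\zeta\|_X\le\epsilon_2$. Then there is a path $n$ on $[-s_0,1]$, equal to $n_*$ near $t=-s_0$, with
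\begin{equation}\label{unif}
|n-n_*|\le s_0,\qquad|\partial_t(n-n_*)|\le1,
\end{equation}
such that the solution of \eqref{diff} exists and is smooth up to and beyond $t=0$, and $w(0)=0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{merge}]
Let $\tau_k=s_k^{126}$, $s_{k+1}=s_k-\tau_k$ and $\epsilon_2=\tau_0^{50}$. Then $s_k\downarrow0$, and $s_{k+1}/s_k$ is uniformly close to $1$ and tends to $1$. Apply Lemma \ref{step} successively on the intervals $[-s_k,-s_{k+1}]$, and let $E_k$ be the norm of the error $\zeta$ at time $-s_k$.

Take first $J=6301$, so that $s_k^J=s_k\tau_k^{50}$. If $E_k\le\tau_k^{50}$, then \eqref{rec} gives $E_{k+1}\le2C_Js_k\tau_k^{50}\le\tau_{k+1}^{50}$, provided that $s_0$ is small. So the construction continues for all $k$.

The corrections, and hence the solution, do not depend on $J$. We may therefore use \eqref{rec} with any $J$ once $k$ is large. For such $k$,
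\[
s_{k+1}^{-J}E_{k+1}\le\tfrac12s_k^{-J}E_k+2C_J .
\]
Thus $E_k=O(s_k^J)$ for every $J$. By \eqref{rest}, all derivatives of the concatenated correction $r$ tend uniformly to zero as $t\uparrow0$. Extend $r$ by zero for $t\ge0$. Then $n=n_*+r$ is a path, and \eqref{unif} follows from \eqref{rest}.

Finally, $\|w(t)\|_{C^1}\to0$ as $t\uparrow0$. By Lemma \ref{amann}, the regular solution $n+w$ continues past $t=0$, and $w(0)=0$.
\end{proof}

\section{Existence of an Overwriting Field}\label{s:glob}

We first steer the shape of a solution of the linearized equation.

\begin{proposition}\label{shape}
Let $s_0$ be small, and let $t_3<-2s_0$, $y_0\in X\setminus\{0\}$ and $\epsilon>0$. There are $c>0$ and a path $n$ on $[t_3,-s_0]$, equal to $0$ near $t_3$ and to $n_*$ near $-s_0$, such that the solution of $\LL_ny=0$, $\partial_\nu y=0$, $y(t_3)=y_0$ satisfies
\[
\|c^{-1}y(-s_0)-w_*(-s_0)\|_X<\epsilon .
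\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{shape}]
Let $n_0=\theta((-t-s_0)/s_0)\,n_*$. Then $|n_0|\le\epsilon_0$, and $\LL_{n_0}=\partial_t-\Delta+1$ for $t\le-2s_0$.

\textbf{Step 1: An arbitrary potential.} We find a bounded measurable matrix $U$ such that the solution of $\LL_{n_0}y+Uy=0$ goes from $y_0$ to $w_*(-s_0)$.

Let $\sigma=(-2s_0-t_3)/3$. Taking $U=-I$ for a time $\sigma$ produces $y_1=e^{\sigma\Delta}y_0$. This function is real analytic in $\OO$ and not identically zero, so it is non-zero almost everywhere. For $\epsilon'>0$ choose a bounded measurable matrix $\Psi(x)$ such that $e^\Psi y_1=e_1$ where $|y_1|>\epsilon'$, and $\Psi=0$ elsewhere. A skew matrix plus a multiple of $I$ will do. Then $e^\Psi y_1\to e_1$ in $L^2$ as $\epsilon'\to0$.

Now take $U=-I-\Psi/\sigma'$ for a time $\sigma'<\sigma$. The result is $e^{\sigma'\Delta+\Psi}y_1$. By the Duhamel series, it tends to $e^\Psi y_1$ in $L^2$ as $\sigma'\to0$. After that take $U=-I$ until time $-2s_0$. Since $e^{\sigma\Delta}$ maps $L^2$ to $L^\infty$, we can choose $\epsilon'$ and then $\sigma'$ so that $|y(-2s_0)-e_1|\le\frac12$ on $\Ob$.

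On $[-2s_0,-s_0]$ we prescribe $y$. It first moves linearly to $e_1$, and then follows $e^{\lambda\Phi(-s_0)}$, $0\le\lambda\le1$. This function is piecewise smooth, has no zeros, and satisfies the Neumann condition. So we can take $U=-|y|^{-2}(\LL_{n_0}y)y^T$.

\textbf{Step 2: An admissible potential.} Fix $\delta>0$ with $|U|\le\epsilon_0\delta^2$. Replacing $U$ by $\delta^2I+U$ multiplies the final state by $c=e^{\delta^2(s_0+t_3)}$. We approximate $\delta^2I+U$, boundedly and almost everywhere, by matrices $\widetilde U=\delta^2\eta^2(I+V)$, with $V$ and $\eta$ as in Lemma \ref{osc}. By \eqref{MR}, the corresponding solutions converge in $\WW$. Fix $V$ and $\eta$ so that the solution $v$ of $\LL_{n_0}v+\widetilde Uv=0$, $v(t_3)=y_0$, satisfies the required inequality.

\textbf{Step 3: Replacing the potential by oscillations.} Apply Lemma \ref{osc} with $M=1$, $\omega=1$ and $J=2$ to the constant vectors $w=e_1,e_2,e_3$. Let $n=n_0+r$, and let $Z$ be the matrix whose columns are the three functions $\tilde w$. As $\mu\to\infty$,
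\[
Z\to I\quad\text{and}\quad\LL_nZ\to\LL_{n_0}I+\widetilde U\quad\text{uniformly}.
\]
Moreover $\nabla Z$ is bounded, and hence tends weakly-$*$ to zero. Write the solution of $\LL_ny=0$ as $y=Zv_\mu$. Since $Z=I$ outside $\operatorname{supp}\eta$, the function $v_\mu$ has initial value $y_0$, satisfies the Neumann condition, and solves
\[
\partial_tv_\mu-Z^{-1}(I+[n])\Big(Z\Delta v_\mu+2\sum_k\partial_kZ\,\partial_kv_\mu\Big)+Z^{-1}(\LL_nZ)v_\mu=0 .
\]
By Lemma \ref{maxreg}, $v_\mu$ is bounded in $\WW$, and so it is relatively compact in $C([t_3,-s_0];C^1(\Ob))$. We can pass to the limit in each term. By uniqueness, $v_\mu\to v$ uniformly.

On a fixed interval ending at $-s_0$ we have $\eta=0$. There $y=v_\mu$ and $\LL_{n_0}(v_\mu-v)=0$. Hence \eqref{smoothing} gives $y(-s_0)\to v(-s_0)$ in $X$. It remains to fix $\mu$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We prove the following claim. Let $N\ge2$ smooth solutions with a common smooth field be given near a time $t_1$, and let $t'>t_1$. Then the field can be modified smoothly after $t_1$ so that all the solutions exist slightly beyond some $t_*\in(t_1,t')$, and $m^1(t_*)=m^2(t_*)$.

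We do this by prescribing a new continuation $n$ of $m^1$ and using the field \eqref{field}. Write $w^j=m^j-n$.

\textbf{Step 1: An energy estimate.} Suppose that $y$ is smooth, $\partial_\nu y=0$, and
\begin{equation}\label{gen}
\partial_ty=(I+[b])\Delta y-2R(t)^2(a\cdot y)a+G_1+G_2,
\end{equation}
where $a$ is a constant unit vector. Put $\mathcal E=1+\|y\|_{L^2}^2+\|\Delta y\|_{L^2}^2$, and assume that
\[
\|\nabla b\|_{L^6}+\|G_1\|_{H^1}\le C\mathcal E^{3/2},\qquad\partial_\nu G_2=0,\qquad\|G_2\|_{H^2}\le C(1+|R|)\mathcal E^{3/2}.
\]
Since $[b]$ is skew and the term with $R^2$ is dissipative,
\begin{align*}
\tfrac12\tfrac d{dt}\|\Delta y\|_{L^2}^2+\|\nabla\Delta y\|_{L^2}^2\le{}&C\big(\|\nabla b\|_{L^6}\|\Delta y\|_{L^3}+\|G_1\|_{H^1}\big)\|\nabla\Delta y\|_{L^2}\\
&+\|\Delta G_2\|_{L^2}\|\Delta y\|_{L^2}.
\end{align*}
In the estimate of $\|y\|_{L^2}$, an integration by parts likewise leaves only $\nabla b$. Interpolation and Young's inequality give $\mathcal E'\le C(1+|R|)\mathcal E^7$. So the $H^2$ norm stays bounded as long as $\int(1+|R|)\,dt$ is small. By Lemma \ref{amann}, such a bound prevents blow-up.

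\textbf{Step 2: Bringing the first solution to zero.} Let $n=\theta((t-t_1)/\sigma)\,m^1$, where $m^1$ is the given solution. Define $Q(t,x)\in SO(3)$ by
\[
\partial_tQ=-[B(n)\partial_tn]Q,\qquad Q(t_1)=I .
\]
The integral of $\|B(n)\partial_tn\|_{C^3}$ over $[t_1,t_1+\sigma]$ is bounded independently of $\sigma$. Hence $Q$ is bounded in $C^3(\Ob)$. Also $\partial_\nu Q=0$.

For $w=w^j$, the function $y=Q^Tw$ satisfies \eqref{gen} with $R=0$, $G_2=0$, $b=Q^Tn+y$ and
\[
G_1=(I+[b])Q^T\big(2\nabla Q\cdot\nabla y+(\Delta Q)y\big)+Q^T\big(w\times f(n)-f(n+w)+f(n)\big).
\]
The constants in Step 1 do not depend on $\sigma$. So for small $\sigma$ all the solutions exist beyond $t_2=t_1+\sigma<t'$. Fix such a $\sigma$. If $w^2(t_2)=0$, the claim is proved. Otherwise choose a unit vector $a$ with $a\times w^2(t_2)\not\equiv0$.

\textbf{Step 3: Shrinking the differences.} For $t\ge t_2$ take $n=R(t)a$, with $R=\varepsilon^{-2/3}\theta_1((t-t_2)/\varepsilon)$. As $\varepsilon\to0$, we have $\int|R|\to0$ and $\int R^2\to\infty$. Write $w^j=\gamma Qy$, where now
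\[
\gamma=\exp\Big(-\int_{t_2}^tR^2\Big),\qquad Q=\exp\Big(-[a]\int_{t_2}^t(R'+R+R^3)\Big).
\]
Then $y$ satisfies \eqref{gen} with $b=Ra+\gamma y$, $G_1=0$ and
\[
G_2=-y-2\gamma R(a\cdot y)y-\gamma|y|^2(Ra+\gamma y).
\]
By Step 1, for $t_3\in(t_2,t')$ close to $t_2$, the functions $y$ are bounded in $H^2$ on $[t_2,t_3]$, uniformly for small $\varepsilon$. The equation then gives $\|a\times\partial_ty\|_{L^2}\le C(1+|R|)$. After fixing $t_3$ closer to $t_2$ if necessary, we conclude that for $j=2$ the norm $\|y(t_3)\|_{L^2}$ stays away from zero as $\varepsilon\to0$.

On the second half of $[t_2,t_3]$ we have $R=0$, $\gamma\to0$ and
\[
\partial_ty=(I+[\gamma y])\Delta y-(1+\gamma^2|y|^2)y .
\]
By \eqref{smoothing}, the values $y(t_3)$ are relatively compact in $X$. The rotations $Q(t_3)$ also lie in a compact set. We thus obtain a sequence of paths, indexed by $i$ and vanishing near $t_3$, for which
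\[
w^j(t_3)=\gamma_iy_i^j,\qquad0<\gamma_i\to0,\qquad y_i^j\to y^j\ \text{ in }X,\qquad y^2\ne0 .
\]

\textbf{Step 4: Merging.} Choose $t_*\in(t_3,t')$ and translate time so that $t_*=0$. Fix a small $s_0$ with $t_3<-2s_0$. On $[t_3,-s_0]$ use the path given by Proposition \ref{shape} for $y_0=y^2$ and a sufficiently small $\epsilon$. This path does not depend on $i$. By Lemma \ref{small}, for large $i$ all the solutions reach the time $-s_0$, and at that time
\[
\|w^j\|_X\le C\gamma_i,\qquad w^2=c\gamma_i(w_*+\omega\zeta_i),\qquad c\gamma_i\le1,\qquad\|\zeta_i\|_X\le\epsilon_2 .
\]
Proposition \ref{merge} continues the path so that $w^2(0)=0$.

This last part of the path depends on $i$. However, \eqref{unif} gives $|n|\le Cs_0\le\epsilon_1$ and $|\partial_tn|\le C$ on $[-s_0,0]$. So $\LL_n$ satisfies \eqref{MR} there with a constant independent of $i$. By Lemma \ref{small}, the remaining solutions also exist up to $t=0$ when $i$ is large, and by Lemma \ref{amann} they continue slightly further. The pieces of $n$ match near each junction, so the field \eqref{field} is smooth. This proves the claim.

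\textbf{Step 5: Conclusion.} Begin with $u=0$. By Lemma \ref{amann}, all $N$ solutions are smooth at small positive times. Apply the claim at most $N-1$ times within $(0,T/2)$, discarding one solution each time. By forward uniqueness, solutions that have merged stay equal. Finally, use a cut-off in time to interpolate between the common solution and $m_T$, and define $u$ by \eqref{field} up to time $T$.
\end{proof}

\appendix
\section{Backward Uniqueness for Analytic Fields}\label{s:app}

\begin{proof}[Proof of Theorem \ref{analytic}]
We use Angenent's parameter trick \cite{An}. By going backwards through the intervals, we may assume that $u$ is analytic near $[0,T]$. Lemma \ref{maxreg} and a contraction argument give local existence in $\WW$ from the common value at time $T$. So both solutions extend to some $[0,T+2\epsilon]$, and they agree after $T$.

Let $m$ be either of them, and let $\II=[0,T+\epsilon]$. The map
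\[
(\lambda,v)\mapsto\Big(\partial_tv-\lambda(I+[v])\big(\Delta v-f(v)+u(\lambda\,\cdot)\big),\ v(0)-m(0)\Big)
\]
is real analytic from a neighbourhood of $(1,m)$ in $\R\times\WW(\II)$ to $L^6(\II\times\OO)\times X$. Its derivative in $v$ at $(1,m)$ is the initial value problem for $\partial_t-(I+[m])\Delta$ plus a matrix potential in $L^6(\II\times\OO)$. Since $\WW\subset L^\infty$, this potential is a small perturbation on short time intervals. Hence the derivative is invertible by Lemma \ref{maxreg}.

The analytic implicit function theorem gives zeros $v_\lambda$ that depend analytically on $\lambda$ near $1$. By forward uniqueness, $v_\lambda(t)=m(\lambda t)$. Thus both solutions are analytic from $(0,T+\epsilon)$ to $X$. They agree on $(T,T+\epsilon)$, and therefore on all of $[0,T]$.
\end{proof}

\end{document}
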